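# Sketching Edit Distance with Few Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$ vs. $\ell$ gap edit distance problem asks whether two strings of length $n$ are within edit distance $k$ or farther apart than $\ell$. For polynomial gaps it can be solved from constant-size sketches. It can also be solved from $\tilde O(n\sqrt k/\ell)$ sampled characters. We ask whether both savings are possible at once: how many characters must be read to produce a constant-size sketch?

We give two algorithms with two-bit sketches. The bounds below assume $k=n^{\Omega(1)}$ and $k^{1+\Omega(1)}\le \ell\le n/20$, and omit factors $n^{\eta}$ for arbitrarily small $\eta>0$. The first algorithm works for arbitrary strings and $\ell=\Omega(n)$. It makes $\sqrt k+k^{3/2}/\sqrt n$ probes, which is optimal for $k\le\sqrt n$. The second works for all these $\ell$, provided that the strings are mildly non-repetitive, and makes $(n/\ell)(\sqrt k+k^2/\ell)$ probes.

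We also prove a trade-off between probes and sketch size. It shows that the second algorithm is optimal when $\ell\ge k^{3/2}$, and that it is optimal throughout among algorithms that read from left to right. When $\ell$ is polynomially smaller than $k^{3/2}$, every algorithm with small sketches needs polynomially more probes than large sketches require.

## 1. Introduction

The *edit distance* $\mathrm{ED}(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$. When the strings are massive, one would like to store little about each of them, and also to read little of each of them. The first wish leads to sketching algorithms and the second to sublinear algorithms. Both are usually studied through the *$k$ vs. $\ell$ gap problem*, in which we must accept if $\mathrm{ED}(x,y)\le k$ and reject if $\mathrm{ED}(x,y)>\ell$.

Bar-Yossef, Jayram, Krauthgamer and Kumar [2] gave the first constant-size sketches for this problem. They compared them with the sublinear algorithm of Batu *et al.* [3] on the $\sqrt n$ vs. $\Omega(n)$ problem. The algorithm of [3] reads about $n^{1/4}$ characters, but as a sketch it has size about $n^{1/4}$. The sketch of [2] has size $O(1)$, but computing it reads the entire string.

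We ask whether one really has to choose. In this example the answer is no: about $n^{1/4}$ probes produce a two-bit sketch. For narrower gaps the answer is yes. For non-repetitive strings we locate the transition exactly, at $\ell=k^{3/2}$.

### 1.1. Sketching algorithms

**Results.** Our first algorithm (Theorem 2.1) applies to arbitrary strings, with $k=n^\alpha$ and $\ell=\delta n$ for constants $0<\alpha<1$ and $\delta>0$. For any fixed $\eta>0$ it makes $n^{\eta}(\sqrt k+k^{3/2}/\sqrt n)$ probes.

Our second algorithm (Theorem 2.6) applies to the $(t,\ell)$-non-repetitive strings of [2], whenever $\ell$ is polynomially larger than $tk$. For $t=n^{o(1)}$ it makes $n^\eta\cdot(n/\ell)(\sqrt k+k^2/\ell)$ probes, from left to right. It covers permutations ($t=1$) and almost all binary strings ($t=O(\log n)$). Both algorithms output two bits.

**Techniques.** In [2] the two players find a common substring, an *anchor*, by hashing every substring of a window. Pollard's kangaroo method [17] suggests a cheaper way. If each player jumps by a hash of what was just read, two walks merge as soon as they meet. Two obstacles stand in the way.

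The first is repetition, which makes the jumps highly dependent. We nest short walks inside one another. At every level we show that either the walks coalesce almost as fast as independent ones, or some pattern has become frequent enough to be found by sampling.

The second is that an insertion or deletion under any jump derails the walk. We follow each jump by a smaller walk that absorbs the error. The resulting anchors are chained from left to right, as in [2], so that each edit is paid for only once.

### 1.2. Lower bounds

**Results.** Let $k\le\ell\le n/20$, with $k$ at least an absolute constant. Theorem 3.1 shows that producing $s$-bit sketches requires
$$\Omega\Big(\frac n\ell\cdot\max\Big\{\sqrt k,\ \frac{k}{(s\ell)^{1/3}},\ \frac{k^3}{(s\ell)^2}\Big\}\Big)$$
probes, even on non-repetitive strings with $t=O(\log n)$. Algorithms that read from left to right also require $\Omega(nk^2/(s\ell^2))$ probes.

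The second term exceeds the first exactly when $s\ell<k^{3/2}$. The third shows that sketches of size $n^{o(1)}$ with approximation factor $n^{o(1)}$ need $n^{1-o(1)}$ probes.

**Techniques.** We hide a random shift and random substitutions in one block of a random string. The shift makes each hidden bit unlikely to be probed. The substitutions limit the number of probes to which a short sketch can be sensitive. A hybrid argument then shows that the two sketches are nearly independent, just as they are when the blocks are unrelated.

### 1.3. Related work

Constant-size sketches with better gaps than those of [2] follow from the embeddings of Ostrovsky and Rabani [16], Charikar and Krauthgamer [8], and Chakraborty, Goldenberg and Koucký [7]. All of these read the whole input. Lower bounds on sketch size [1] and on $\ell_1$ distortion [15] do not concern probes.

The closest earlier result is the sublinear-time embedding of Kociumaka and Saha [13]. It gives constant-size sketches of arbitrary strings with $\tilde O(nk^2/\ell)$ probes, for $\ell$ above roughly $k^2$. For $\ell=\Omega(n)$ one can instead apply [16] to a few random windows, at a cost of $kn^{o(1)}$ probes. For $\ell\ge k^2$, in the settings of our two theorems, we replace these factors $k^2$ and $k$ by $\sqrt k$.

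Goldenberg, Kociumaka, Krauthgamer and Saha [11] showed that the non-adaptive query complexity for polynomial gaps is $\tilde\Theta(n\sqrt k/\ell)$. Their samples form sketches of that size. The first term of our lower bound extends the bounds of [3, 11] to players who adapt separately. An algorithm that adapts to both strings together can do better [5]. The *running time* in [11], and in [3] for $\ell=\Omega(n)$, is $\tilde O((n/\ell)(\sqrt k+k^2/\ell))$, the same expression that appears here as a number of probes.

Dinur, Keller and Klein [9] iterated kangaroo walks to absorb a unit shift with $T$ probes and error $O(1/T^2)$. Boyle *et al.* [4] turned this into hashing for shifts of random strings, with variants for worst-case strings that are far from periodic. Our second algorithm uses this iteration. What we add is tolerance to edits inside the walk and, in the first algorithm, the treatment of strings with no assumption on repetitions.

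Our hybrid argument follows O'Donnell, Saks, Schramm and Servedio [14]. The third term of the lower bound is a many-bit analogue of a consequence of the revealment inequality of Schramm and Steif [18].

### 1.4. Preliminaries

**Strings.** Input strings are binary, although Section 2.2 works over any alphabet. We write $[a..b]$, $[a..b)$ and $(a..b]$ for intervals of integers, and $[n]=[1..n]$. We use three standard facts.

1. $\mathrm{ED}(xx',yy')\le \mathrm{ED}(x,y)+\mathrm{ED}(x',y')$.
2. Removing a common prefix or suffix preserves edit distance.
3. If two strings of length $n$ have a longest common subsequence of length $n-d$, then their edit distance is between $d$ and $2d$.

Following [2], a string is *$(t,\ell)$-non-repetitive* if any $\ell$ consecutive substrings of length $t$ are distinct.

**The sketching model.** Alice holds $x$ and Bob holds $y$, and they share unlimited random coins. Each adaptively probes characters of his or her own string and sends a sketch to a referee. The referee sees the coins and must err with probability at most $1/3$. We count probes in the worst case, and do not charge for computation. An algorithm is *one-pass* if each player probes positions in increasing order. Players remember what they have read.

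**Min-hashing.** Give all elements independent random priorities. The elements of least priority in two nonempty sets $E,F$ differ with probability $|E\triangle F|/|E\cup F|$ [6].

## 2. Sketching algorithms with few probes

**Overview.** In both algorithms each player computes a *fingerprint*. The fingerprints are equal with probability at least $0.9$ if $\mathrm{ED}(x,y)\le k$, and with probability at most $0.05$ if $\mathrm{ED}(x,y)>\ell$. The sketch is a random two-bit hash of the fingerprint, and the referee tests equality. The error is then at most $0.3$.

The first algorithm compresses a few windows of the input into much shorter strings, whose symbols are stable under small shifts. In the second, the fingerprint lists a sparse sequence of substrings, and the players select the same sequence despite the edits.

### 2.1. Algorithm for arbitrary strings

**Theorem 2.1.** *Fix $0<\alpha<1$ and $\delta,\eta>0$, and let $k=n^\alpha$. For large $n$, the $k$ vs. $\delta n$ gap problem has two-bit sketches computed with at most $n^\eta(\sqrt k+k^{3/2}/\sqrt n)$ probes.*

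The main tool is the following lemma, which we prove at the end of this subsection. It makes no assumption on the labeling.

**Lemma 2.2.** *Fix an integer $J\ge1$. For every large integer $r$ and finite set $\Lambda$, there is a randomized procedure $\mathrm{Agree}(\lambda,p)$, for $\lambda:\mathbb Z\to\Lambda$ and $p\in\mathbb Z$, with the following properties.*

1. *It queries $\lambda$ at $O(r^{J+10})$ positions within distance $O(r^{2J+2})$ of $p$, and returns a label that it has seen.*
2. *For fixed coins, its output depends only on the function $i\mapsto\lambda(p+i)$.*
3. *If $|p-p'|\le r^{2J}$, then $\Pr[\mathrm{Agree}(\lambda,p)\ne\mathrm{Agree}(\lambda,p')]=O((\log r)/r)$.*

*Proof of Theorem 2.1.* Let $J$ be a large constant, and put
$$g=\min\{k,n/k\},\qquad r=\lfloor g^{1/(2J+4)}\rfloor,\qquad \sigma=r^{2J},\qquad B=r^{2J+3}.$$
Let $W=\Theta(kr)$ be a multiple of $B$. Then $r=n^{\Omega(1)}$, $B=o(W)$ and $W=o(n)$. Pad both strings with zeros on both sides.

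Choose $d=\lceil\log^2n\rceil$ random offsets $o_1,\dots,o_d\in[0..B)$, and let
$$\lambda_x(p)=(x(p+o_1),\dots,x(p+o_d)),\qquad h_x(p)=\mathrm{Agree}(\lambda_x,p).$$
Define $\lambda_y,h_y$ with the same coins. By a union bound over $O(n^2)$ pairs of positions, with probability $1-o(1)$ equal labels occur only for length-$B$ substrings at Hamming distance at most $\delta B/100$. Since Agree looks only $o(B)$ positions away, in this event all $p,p'\in[n]$ satisfy
$$h_x(p)=h_y(p')\ \Longrightarrow\ \mathrm{ED}\big(x[p..p+B),\,y[p'..p'+B)\big)\le\delta B/50.\tag{1}$$

Cut $[n]$ into windows of length $W$, ignoring the remainder. Call the integers congruent to $1$ modulo $\sigma$ *grid points*. For a window $w$, let $X_w$ be the sequence of values of $h_x$ at its $N=W/\sigma$ grid points. Define $Y_w$ likewise.

Encode each label $b_1\cdots b_d$ as $110b_10b_2\cdots0b_d0$. A codeword can occur in a concatenation of codewords only at a codeword boundary. Hence the encoding changes edit distance by a factor between $1/2$ and $2d+3$.

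Edit distance on $\{0,1\}^m$ embeds into $\ell_1$ with distortion $2^{O(\sqrt{\log m\log\log m})}$ [16]. Apply this embedding to the encoded sequence, scaled to be non-contracting. Cut each coordinate axis by an independent Poisson process of rate $\sqrt r/N$, and record the cell containing the image. Two points at distance $\Delta$ share a cell with probability $e^{-\Delta\sqrt r/N}$. The fingerprint is the list of cells obtained from $\lceil15/\delta\rceil$ random windows.

If $\mathrm{ED}(x,y)\le k$, then by Lemma 2.3 the fingerprints differ with probability $n^{o(1)}/\sqrt r=o(1)$. If $\mathrm{ED}(x,y)>\delta n$, then by Lemma 2.4 they agree with probability at most $e^{-5}+o(1)$. The number of probes is
$$O(Nr^{J+10}d)=O(r^{13}d\cdot k/\sqrt g),$$
which is at most $n^\eta k/\sqrt g$ when $J$ is large. □

**Lemma 2.3.** *If $\mathrm{ED}(x,y)\le k$, then $\mathbb E\,\mathrm{ED}(X_w,Y_w)=O(N(\log r)/r)$ for a random window $w$.*

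*Proof.* Fix an optimal alignment. Call a grid point of $x$ *clean* if there is no edit within distance $2B$ of it. All but an $O(kB/n)=O(1/r)$ fraction of the grid points are clean.

For clean $p$, let $\tilde p$ be the aligned position of $y$, and let $p'$ be the last grid point not exceeding $\tilde p$. By properties 1 and 2 of Lemma 2.2, $h_y(p')=h_x(p-(\tilde p-p'))$. By property 3, this equals $h_x(p)$ with probability $1-O((\log r)/r)$.

The map $p\mapsto p'$ is strictly increasing on clean points. It moves points by at most $k+\sigma$, so only an $O(1/r)$ fraction leave their window. This gives a common subsequence of the required expected length. □

**Lemma 2.4.** *If $\mathrm{ED}(x,y)>\delta n$ and (1) holds, then $\mathrm{ED}(X_w,Y_w)\ge\delta N/10$ for at least a $\delta/3$ fraction of the windows.*

*Proof.* By Fact 1, in at least a $\delta/3$ fraction of the windows the substrings $x_w,y_w$ satisfy $\mathrm{ED}(x_w,y_w)>\delta W/2$. Fix such a window and let $e=\mathrm{ED}(X_w,Y_w)$. Take an order-preserving matching of equal symbols that misses at most $e$ symbols of $X_w$.

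Some residue class of grid points modulo $B$ has at most $e\sigma/B$ unmatched members. Its matched members start disjoint length-$B$ blocks of $x$, of total length at least $W-e\sigma$. By (1), each block has a common subsequence of length at least $(1-\delta/50)B$ with the block of $y$ that starts at its partner.

Truncate each of these blocks of $y$ where the next one begins. This loses at most $\sigma$ characters for each unmatched symbol of $X_w$. Discarding characters outside the window loses at most $2B$ more. By Fact 3,
$$\mathrm{ED}(x_w,y_w)\le \delta W/25+4e\sigma+4B,$$
and so $e\ge\delta N/10$. □

*Proof of Lemma 2.2.* Let $S_j=(9r)^jr^J$ and $m=rS_J$. We define random maps $\Phi_0,\dots,\Phi_J:\mathbb Z\to\mathbb Z$ with $|\Phi_j(p)-p|\le S_j$. The map $\Phi_0$ is the identity. Given $\Phi_j$, choose new uniformly random functions $H:\Lambda\to[-2S_j..8S_j)$ and $\pi:\Lambda\to[0,1]$. The *walk* from $p$ has *landing points* $z_i(p)$ and *nodes* $v_i(p)$, given by
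$$z_1=p,\qquad v_i=\Phi_j(z_i),\qquad z_{i+1}=v_i+H(\lambda(v_i)).$$
Let $\Phi_{j+1}(p)$ be the first of $v_1,\dots,v_r$ that minimizes the priority $\pi(\lambda(v_i))$. Computing $\lambda(\Phi_j(p))$ takes $r^j$ queries.

Call a label $a$ *heavy at level $j$* if $\lambda(\Phi_j(z))=a$ for at least $S_j/r^4$ points $z\in[-2m..2m]$.

**Claim 2.5.** *With probability $1-o(1)$, some label is heavy at some level $j\le J$. Here $r\to\infty$, and the bound is uniform in $\lambda$.*

*Proof.* Let $D=\ln r$ and $M_j=(r^2/D^3)^j$. Call $z$ *$j$-typical* if $\Phi_j(z)$ has at least $M_j$ preimages under $\Phi_j$. Every point is $0$-typical. Since $M_J\ge S_J/r^4$, a single $J$-typical point of $[m]$ yields a heavy label. By Markov's inequality and induction, it therefore suffices to prove the following.

> Fix $\Phi_j$, with $j<J$. Suppose that no label is heavy at level $j$, and that all but $o(m)$ points of $[m]$ are $j$-typical. Then the expected number of points of $[m]$ that are not $(j+1)$-typical is $o(m)$.

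Write $S=S_j$ and $M=M_j$. Consider the walks of $2r$ nodes from all $p\in[m]$. They stay within distance $18rS=o(m)$ of $[m]$. A pair $(p,i)$ with $i\le2r$ is *fresh* if $v_1(p),\dots,v_i(p)$ have distinct labels. A start $p$ is *good* if $(p,2r)$ is fresh.

*Step 1: most walks are good and land on typical points.* A jump that uses an unexposed value of $H$ reaches any given label with probability at most $r^{-4}$. So each $p$ is good with probability $1-O(r^{-2})$. Exposing two walks together shows in the same way that, if their first labels differ, then they share a label with probability $O(r^{-2})$.

Until a label repeats, the nodes form a Markov chain whose increments are bounded by $9S$ and have mean at least $S$. By Azuma's inequality, this chain visits any interval of length $10S$ only $O(1)$ times in expectation. So its jumps land on a given point $O(1/S)$ times in expectation. Only $O(rS)$ starts can reach that point. Hence in expectation all but $o(rm)$ pairs $(p,i)$ with $i\le r$ have $p$ good and $z_i(p)$ $j$-typical. Call such pairs *regular*.

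*Step 2: most walks pass through few nodes.* Let $\nu(v)$ count the fresh pairs with $v_i(p)=v$, and let $\theta=r^2M/D$. Call $v$ *busy* if $\nu(v)\ge\theta$. There are at most $2rm/\theta$ busy nodes. A regular pair is *stray* if its node is not busy. We show that the expected number of stray pairs is $o(rm)$.

For a label $a$, let $\nu_a(w)$ count the pairs $(p',i')$ such that $i'\le r$, $v_{i'}(p')=w$, and $p'$ is good with a walk that avoids the label $a$. Put
$$Z=\sum_{(p,i)}\min\big\{\theta,\ \nu_{\lambda(v_i(p))}(v_{i+1}(p))\big\},$$
where the sum is over fresh pairs with $i\le r$ and $v_i(p)$ not busy.

We first bound $Z$ from above. Fix $p$, and let $i^*$ be its last index in the sum. That term is at most $\theta$. A start $p'$ counted in an earlier term $i$ follows the walk of $p$ from $v_{i+1}(p)$ onward. So it is counted in $\nu(v_{i^*}(p))<\theta$. It is not counted in any later term, because it visits the label that this term excludes. Hence $Z\le2\theta m$.

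We now bound $\mathbb EZ$ from below. Fix $p,i,v$, and let $a=\lambda(v)$. The following do not depend on $H(a)$: the event that $(p,i)$ is fresh with $v_i(p)=v$, the number $\nu(v)$, and the function $\nu_a$. So in each term we may average over $H(a)$.

Cut $\mathbb Z$ into cells of length $S$. Let $w$ be the node of a stray pair in the cell of $v$. It has at least $M$ preimages, all in $v+[-2S..8S)$, and $\nu_a(w)<\theta$. It therefore contributes at least $M\nu_a(w)/(10S)$ to the average. Writing $Y_C$ for the number of stray pairs whose node is in the cell $C$, we get
$$\mathbb EZ\ge\frac M{10S}\Big(\mathbb E\sum_CY_C^2-r^2\,\mathbb EF\Big).$$
Here $F$ counts the ordered pairs of starts, at distance $O(rS)$, whose walks share a label.

At most $mS/r^4$ pairs of starts have the same first label, so Step 1 gives $\mathbb EF=O(mS/r)$. Therefore
$$\mathbb E\sum_CY_C^2\le 20S\theta m/M+O(rmS)=o(r^2mS).$$
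There are $O(m/S)$ relevant cells, so Cauchy–Schwarz gives $\mathbb E\sum_CY_C=o(rm)$.

*Step 3: the outputs.* For good $p$, the function $\pi$ selects a uniformly random one of the first $r$ nodes. Its priority exceeds $D/r$ with probability at most $e^{-D}$. So, in expectation, $\Phi_{j+1}$ maps all but $o(m)$ points of $[m]$ to busy nodes of priority at most $D/r$. The expected number of such nodes is at most $2Dm/\theta$. Those with fewer than $M_{j+1}$ preimages account for at most $2DmM_{j+1}/\theta=2m/D$ points in expectation. □

It remains to agree on one heavy label. We use a random threshold, as in reproducible heavy-hitter algorithms [12], together with a random radius. Take $\lceil\log_2r\rceil$ independent copies of the maps. For $u\in[0..r+1]$ let $\tau_u=r^{-4}(1-u/(4r))$. Let $\mathcal H_u(p)$ be the set of triples (copy, $j$, $a$) such that, in that copy, $\lambda(\Phi_j(z))=a$ for at least $\tau_uS_j$ points with $|z-p|\le(u+2)m$. These sets increase with $u$ and have size $r^{O(1)}$. By Claim 2.5, $\mathcal H_0(p)$ is nonempty with probability at least $1-1/r$.

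The procedure picks a random $u\in[r]$. For each copy and level $j$, it estimates the counts that define $\mathcal H_u(p)$ from $\lceil r^8m/S_j\rceil$ random offsets $z-p$. It keeps the triples whose estimate is at least $\tau_uS_j$, and returns the label of their min-hash. If no triple is kept, it returns $\lambda(p)$. Each copy and level costs $O(r^{J+9})$ queries, which gives properties 1 and 2.

At the threshold, the expected number of hits is $\Omega(r^3)$, and consecutive thresholds differ by a factor $1+\Omega(1/r)$. Let $|p-p'|\le m$. By Chernoff's bound, with probability $1-e^{-\Omega(r)}$ the sets kept at $p$ and at $p'$ both lie between $\mathcal H_{u-1}(p)$ and $\mathcal H_{u+1}(p)$. If $\mathcal H_0(p)$ is nonempty, the outputs then differ with probability at most $\ln(|\mathcal H_{u+1}(p)|/|\mathcal H_{u-1}(p)|)$. The average over $u$ telescopes to $O((\log r)/r)$. □

### 2.2. Algorithm for non-repetitive strings

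**Theorem 2.6.** *For every $\eta>0$ there is a constant $C$ such that the following holds. Let $t,k\ge1$, $\kappa=tk$ and $C\kappa^{1+\eta}\le\ell\le n$. The $k$ vs. $\ell$ gap problem on $(t,\ell)$-non-repetitive strings has two-bit sketches, computed in one pass with*
$$O\Big(t\kappa^\eta\cdot\frac n\ell\Big(\sqrt\kappa+\frac{\kappa^2}\ell\Big)\Big)\ \text{ probes.}$$

An *anchor rule* $A$ is given a sequence $X$ and a start $p$. It probes increasing positions in $[p..p+S)$ and returns a probed position $A(p)$. It is translation invariant, and it accesses symbols only through shared random functions that are independent and identically distributed on distinct symbols. We apply rules only where the symbols in range are distinct, so the law of $A(p)-p$ depends on neither $X$ nor $p$. A rule has four parameters:

- its *span* $S$;
- its *cost* $T$, the maximum number of probes;
- its *slip* $\varphi=\Pr[A(p)\ne A(p+1)]$;
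- its *influence* $I=\sum_{d\ge0}\iota(d)$, where $\iota(d)$ is the probability that deleting the symbol at $p+d$ changes the returned symbol.

A deletion moves the later symbols one step left. We set $\iota(d)=0$ for $d<0$. Since $A(p)\ne A(p+S)$, we always have $\varphi\ge1/S$. Min-hashing a window of length $w$ has $S=T=w$, $\varphi\le2/w$ and $I\le2$. The next lemma, proved at the end of this subsection, trades influence for cost.

**Lemma 2.7.** *Fix $\gamma>0$. For large $\kappa$ and any $1\le g\le\sqrt\kappa$, there is an anchor rule with $S\le\kappa^{1+\gamma}$, $\varphi=o(1/\kappa)$, $T\le\kappa^{1+\gamma}/g$ and $I\le g\kappa^\gamma$.*

*Proof of Theorem 2.6.* By increasing $k$ and $C$ we may assume that $\kappa$ is large, and $o(\cdot)$ refers to $\kappa\to\infty$. Let $n'=n-t+1$, and let $X(i)=x[i..i+t)$ for $i\in[n']$. Define $Y$ likewise. For all other $i$, let $X(i)=Y(i)$ be a new symbol specific to $i$.

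Put $\gamma=\eta/4$. Let $b^*$ be the least power of two that is at least $\kappa^{1+\gamma}$, and let $G=1+\log_2b^*$. Let $U=\Theta(\ell/G^2)$ be a multiple of $8$, and let $\theta=\kappa G^2/U=o(1)$. Let $A$ be the rule of Lemma 2.7 with $g=\min\{\sqrt\kappa,\ \ell/\kappa^{1+2\gamma}\}$.

Alice's initial anchor is the position $-3U$. A *hop* adds a random offset to the current anchor and applies an anchor rule from there, which gives the next anchor. Every hop has its own shared coins. A *round* consists of:

1. a long hop, with offset uniform in $[U]$, using the rule $A$;
2. for $b=b^*,b^*/2,\dots,1$, a hop of *scale* $b$, with offset uniform in $[b..8b)$, using min-hash on a window of length $\lceil\theta b\rceil$.

She performs $\lceil4n/U\rceil$ rounds. For each hop her fingerprint records the symbol at the new anchor and the number $\lfloor(d+\xi)/Q\rfloor$. Here $d$ is the distance from the previous anchor, $Q=100\kappa$, and $\xi$ is a new shared uniform element of $[0..Q)$. Bob does the same with $Y$.

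Every offset is at least the span of the preceding rule, so the algorithm is one-pass. A round probes at most $\kappa^{1+\gamma}/g+2\theta b^*+G$ symbols, each costing at most $t$ characters. This gives the stated bound. Correctness follows from Lemmas 2.8 and 2.9. □

Both lemmas use the following observation. Apart from the long offset, the displacements within a round sum to at most $19b^*\le U/8$, and their joint law does not depend on the long offset.

**Lemma 2.8.** *If $\mathrm{ED}(x,y)\le k$, the fingerprints differ with probability at most $0.02+o(1)$.*

*Proof.* Each edit touches at most $t$ substrings of length $t$. So $X$ and $Y$ become equal after at most $\kappa$ deletions from each. In all intermediate sequences, equal symbols are at distance at least $\ell-\kappa$, which is far more than any span. It suffices to show that a single deletion, at position $i$ say, changes the fingerprint with probability at most $1/Q+o(1/\kappa)$.

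Consider a hop of the run before the deletion. Let $p$ be the start of its rule and $R$ its maximum offset. Repeat this hop from the same anchor symbol after the deletion. It returns a different symbol with probability at most
$$\varphi\cdot\mathbf 1[i<p<i+R]+\iota(i-p).$$
In expectation, $O(1)$ rounds begin in any interval of length $2U$. So for each of the $G+1$ kinds of hop and each $p$, the expected number of hops of that kind with start $p$ is $O(1/U)$. Hence some anchor symbol changes with probability at most
$$O(1/U)\cdot\Big(U\varphi_A+I_A+\sum_b\big(16/\theta+2\big)\Big)=o(1/\kappa).$$
If no anchor symbol changes, then at most one distance changes, and it changes by one. Its rounded value changes with probability $1/Q$. □

**Lemma 2.9.** *If $\mathrm{ED}(x,y)>\ell$, the fingerprints agree with probability at most $e^{-5}+o(1)$.*

*Proof.* The argument adapts monotonicity testing [10]. Let $\Delta=5Q$. Let $\mu(i)$ be the position within distance $\Delta$ of $i$ at which $Y$ has the symbol $X(i)$, if there is one. It is unique because $2\Delta<\ell$. A pair $i<j$ *conflicts* unless $\mu(i)$ and $\mu(j)$ are defined and $\mu(i)<\mu(j)$.

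Suppose that two of Alice's anchors conflict, and that the two lists of symbols agree. Then some anchor of Alice is more than $\Delta$ away from the corresponding anchor of Bob. So the distances of corresponding hops differ by more than $5Q$ in total. The independent roundings then all agree with probability at most $e^{-5}$. It remains to show that two of Alice's anchors conflict with probability $1-o(1)$.

Take a maximal family of disjoint conflicting pairs in $[n']$ with $j-i\le2\Delta$, and let $M$ be its size. Remove their endpoints. If $\mu$ is undefined at a remaining $i<n'$, then $i+1$ was removed. So after at most $2M+1$ further removals, $\mu$ is defined and increasing. The first characters of the remaining symbols form a common subsequence of $x$ and $y$. Hence $\mathrm{ED}(x,y)\le8M+2t$, and $M\ge\ell/10$.

Say that $(i,j)$ has *scale* $b$ if $2b-1\le j-i<8b$. A hop of scale $b$ from the anchor $i$ returns each such $j$ with probability exactly $1/(7b)$. Put
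$$c(i)=\sum_b\frac1{7b}\,\#\{j:(i,j)\text{ conflicts and has scale }b\}.$$
A pair $(i,j)$ of the family with $j-i\le4$ has scale $1$. Otherwise choose the power of two $b$ with $5b\le j-i<10b$. Each of the more than $b$ points of $[i+2b..j-2b]$ conflicts with $i$ or with $j$, in a pair of scale $b$. Any pair arises in this way from at most two members of the family. Therefore $\sum_{i\in[n']}c(i)\ge M/14$.

Cover $[n']$ by cells $K=(a..a+U/4]$, and write $c(K)=\sum_{i\in K}c(i)$. Keep every sixteenth cell, choosing the residue so that the kept cells have total weight $\Omega(\ell)$. Imagine that Alice continues her rounds forever, and fix a kept cell.

The first round that begins beyond $a-2U$ begins no later than $a-7U/8$. With probability at least $1/4$, a round advances by more than $U/8$ and at most $U/2$. So with probability at least $4^{-10}$, some round begins in $[a-3U/4..a-U/8]$. In the first such round, for each $i\in K$ and each $b$, the hop of scale $b$ leaves from the anchor $i$ with probability $1/U$. There are $G$ scales, so this round finds a conflict with probability at least $c(K)/(GU)$.

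These bounds hold conditionally on all earlier rounds, and different kept cells use different rounds. So no conflict is found with probability $e^{-\Omega(\ell/(GU))}=o(1)$. Finally, $\lceil4n/U\rceil$ rounds pass position $n$ with probability $1-o(1)$. □

*Proof of Lemma 2.7.* Let $\beta(e)=\lceil\log_2(e+1)\rceil$. We prove by induction that for fixed integers $e\ge0$ and $j\ge2e+\beta(e)$, and every integer $r\ge2$, there is a rule with
$$S=O(r^j),\qquad\varphi=O(r^{-j}),\qquad T=O(r^{j-e}),\qquad I=O(r^{e+\beta(e)+1}).\tag{2}$$
The lemma follows by taking a large constant $j$, $r=\lceil\kappa^{1/(j-1)}\rceil$ and $e=\max\{0,\lfloor\log_rg\rfloor-\beta(j)\}$.

For $e=0$, use min-hash on a window of length $r^j$. For $e\ge1$, let $a=\lceil e/2\rceil$ and $h=j-1-2a$. Let $P$ be the rule for $(j-1,e-1)$, and let $A$ be the rule for $(h,e-a)$. The latter exists because $\beta(e-a)=\beta(e)-1$. Note that $S_A=\Theta(r^h)$.

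Put $L=20S_Ar^a$ and $N=r^{a+1}$, and let $H$ be a random function from symbols to $[0..L)$. The new rule computes
$$p_1=P(p)+S_P,\qquad v_i=A(p_i),\qquad p_{i+1}=v_i+S_A+H(X(v_i)),$$
and returns the node among $v_1,\dots,v_N$ whose symbol has least priority. The rules $P$ and $A$, the function $H$ and the priorities are independent. All calls to $A$ use the same coins. The probes increase, and the span and cost satisfy (2).

*Influence.* A deletion changes the output only if it changes the symbol returned by some call. Consider the first such call. If it is a call to $A$, then the deletion is either within its span, or between the previous anchor and its start. In the second case the start shifts by one. Each call to $A$ reads symbols that no earlier call has read. Hence
$$I\le I_P+S_P\varphi_A+N\big((L+S_A)\varphi_A+I_A\big)=O\big(r^{2a+1}+r^{e+\beta(e)+1}\big).$$
Since $2a\le e+\beta(e)$, this satisfies (2).

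*Slip.* We have $P(p)\ne P(p+1)$ with probability $O(r^{1-j})$. In that case the two walks start at distance at most $S_P$. It suffices to show that their outputs then differ with probability $O(1/r)$.

Continue both walks forever, on a sequence of distinct symbols. Let $s\le s'$ be their pending starts. A *move* evaluates $A(s)$ and replaces $s$ by the next start of that walk. Until a common node is found, each move uses a new value of $H$.

After $O(S_P/L+1)=O(r^a)$ moves in expectation, the gap between the starts is at most $L+2S_A$, and it stays so. From such a state, given $A(s)$, the new start minus $s'$ is uniform on $L$ consecutive integers in $[-L-S_A..L+2S_A]$. So with probability at least $1-7S_A/L\ge1/2$, the new gap lies in $[2S_A..L]$.

Let $R=\lceil1/(2\varphi_A)\rceil$, so that $R\le S_A$ and $R=\Omega(r^h)$. When the gap lies in $[2S_A..L]$, the next start falls in $[s'..s'+R)$ with probability $R/L=\Omega(r^{-a})$. At that moment $A$ has read no symbol from $s'$ onward. So the two pending calls return the same node with probability at least $1-(R-1)\varphi_A\ge1/2$.

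Thus every four moves find a common node with probability $\Omega(r^{-a})$, whatever happened before. The walks coincide from that node on. Their sets of first $N$ nodes therefore have a symmetric difference of expected size $O(r^a)$. The min-hashes differ with probability $O(r^a/N)=O(1/r)$. □

## 3. Lower bounds on the number of probes

**Overview.** In our close instances, the players see independently shifted noisy copies of one hidden string. In our far instances, they see unrelated strings. The referee can succeed only if the two sketches of a close instance are far from independent. Lemma 3.2 bounds this dependence.

**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for $1/c\le k\le\ell\le n/20$ and $s\ge1$. Suppose that a sketching algorithm with $s$-bit sketches and $q$ probes solves the $k$ vs. $\ell$ gap problem on binary strings whose substrings of length $\lceil3\log_2n\rceil$ are all distinct. Then*
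$$q\ge c\,\frac n\ell\cdot\max\Big\{\sqrt k,\ \frac k{(s\ell)^{1/3}},\ \frac{k^3}{(s\ell)^2}\Big\}.$$
*If the algorithm is one-pass, then also $q\ge c\,nk^2/(s\ell^2)$.*

*Proof.* Let $m=20\ell$, $k'=\lfloor k/4\rfloor$ and $\varepsilon=k/(400m)$. Choose one of $\lfloor n/m\rfloor$ disjoint blocks of length $m$ at random. Outside this block, $x$ and $y$ have the same uniformly random contents.

In the *far* distribution, their contents inside the block are independent and uniform. At most $\sum_{d\le\ell}\binom{21\ell}d4^d\le2^{8\ell}$ strings are within distance $\ell$ of a given string of length $m$. By Fact 2, $\mathrm{ED}(x,y)>\ell$ with probability at least $1-2^{-12\ell}$.

In the *close* distribution, choose a uniform $z\in\{0,1\}^{m+k'}$. Each player's block is a length-$m$ window of $z$, at an independent uniform offset in $[k']$, with each bit independently flipped with probability $\varepsilon$. By Markov's inequality, $\mathrm{ED}(x,y)\le k$ with probability at least $0.99$.

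In both distributions each string is uniform, and is independent of the choice of block and of its offset. So it satisfies the promise of the theorem with probability at least $1-1/n$. Also, each player makes more than $T=100q/\lfloor n/m\rfloor$ probes inside the block with probability at most $0.01$. Stop a player who is about to exceed this number, and let that player send a fixed sketch.

The acceptance probabilities under the two distributions still differ by at least $1/4$. Fix the shared coins, the block and the contents outside it so that this remains true. The law of the two sketches in the far case is now the product of their marginals in the close case.

In the close case, view each offset as a private coin. Each player probes any given coordinate of $z$ with probability at most $\rho=T/k'$. Apply Lemma 3.2 with $\Gamma=s/\varepsilon=O(s\ell/k)$. Each of its bounds must be at least $1/4$. In order, they give
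$$T=\Omega(\sqrt k),\qquad T=\Omega\big((k^2/\Gamma)^{1/3}\big),\qquad T=\Omega(k/\Gamma^2),$$
and, for one-pass algorithms, $T=\Omega(k/\Gamma)$. The theorem follows because $q=\Omega(Tn/\ell)$. □

**Lemma 3.2.** *Let $z$ be a uniform binary string, and let $0<\varepsilon\le1/2$. Two players with private coins probe independent $\varepsilon$-noisy copies of $z$. Each makes at most $T$ probes, probes any given coordinate with probability at most $\rho$, and outputs $s$ bits. Put $\Gamma=s/\varepsilon$. Let $\mathcal D$ be the total variation distance between the joint law of the outputs and the product of their marginals. Then*
$$\mathcal D\le\min\big\{\rho T,\ \rho\sqrt{T\Gamma},\ \Gamma\sqrt\rho\big\}.$$
*If both players are one-pass, then also $\mathcal D\le\rho\Gamma$.*

*Proof.* Assume that no player probes a coordinate twice. A *history* $h$ of a player consists of the private coins and the answers received before some probe. Let $i(h)$ be the coordinate of that probe.

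Fix $z$. Consider the two laws of the output obtained by extending $h$ with the answer $0$ or $1$, when all later answers are noisy bits of $z$. Let $D(h,z)$ be the total variation distance between these laws. It depends neither on the coordinates of $z$ probed in $h$ nor on $z_{i(h)}$.

*A short output is sensitive to few probes.* Given $z$ and $h$, Pinsker's inequality shows that the mutual information between the next answer and the output is at least $2\varepsilon(1-\varepsilon)D(h,z)^2$ nats. By the chain rule, the expected sum of these informations over a run is at most the entropy of the output. So for either player and every $z$,
$$\sum_h\Pr[h\mid z]\,D(h,z)^2\le\Gamma.\tag{3}$$

Summing over Alice's histories in $f_i$, and over Bob's in $g_i$ and $p_i$, define
$$f_i(z)=\sum_{i(h)=i}\Pr[h]\,D(h,z),\qquad g_i(z)=\sum_{i(h)=i}\Pr[h\mid z]\,D(h,z),\qquad p_i(z)=\sum_{i(h)=i}\Pr[h\mid z].$$
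Note that $f_i$ uses the *unconditional* probability of $h$. Let $\mathcal B_z$ be the law of Bob's output given $z$. Flipping $z_i$ has no effect until Bob probes coordinate $i$. So it changes $\mathcal B_z$ by at most $g_i(z)$ in total variation.

*The hybrid.* Run Alice on her noisy copy of $z$. Let $u^j$ be $z$ with the first $j$ coordinates that she probed replaced by new uniform bits. Consider the pair formed by her output and a sample of $\mathcal B_{u^j}$. For $j=0$ it has the true joint law. Once all her probed coordinates are replaced, it has the product law.

Compare hybrids $j$ and $j+1$, conditionally on her history $h$ after $j$ probes, and let $i=i(h)$. Given $h$, the string $u=u^j$ is uniform. Condition also on all coordinates of $u$ other than $i$. Let $\mathcal A_c$ be the law of Alice's output when $z_i=c$, and let $\mathcal B_c$ be the law of the sample when $u_i=c$. The two hybrids differ by the signed measure
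$$\tfrac14(\mathcal A_1-\mathcal A_0)\otimes(\mathcal B_1-\mathcal B_0).$$
Their distance is therefore at most $D(h,u)g_i(u)$. Summing over $j$ and $h$ gives, for uniform $u$,
$$\mathcal D\le\sum_i\mathbb E\,f_i(u)g_i(u).\tag{4}$$

*The four bounds.* We have $f_i\le\rho$, $g_i\le p_i$ and $\sum_ip_i\le T$. So (4) gives $\mathcal D\le\rho T$.

By Cauchy–Schwarz and (3), $\sum_ig_i^2/p_i\le\Gamma$ pointwise, where terms with $p_i=0$ are omitted. Hence $\sum_ig_i\le\sqrt{T\Gamma}$, and $\mathcal D\le\rho\sqrt{T\Gamma}$.

Given a history, the unprobed coordinates of $z$ are uniform. So averaging (3) over $z$ gives $\sum_h\Pr[h]\,\mathbb E\,D(h,u)^2\le\Gamma$. By Cauchy–Schwarz, $\sum_i\mathbb Ef_i^2\le\rho\Gamma$. Applying Cauchy–Schwarz to (4),
$$\mathcal D^2\le\Gamma\sum_i\mathbb E[f_i^2p_i].$$
Since $p_i\le1$, this gives $\mathcal D\le\Gamma\sqrt\rho$.

Finally, suppose that both players are one-pass. Then $f_i$ depends only on coordinates to the right of $i$, and $p_i$ only on coordinates to its left. So $\mathbb E[f_i^2p_i]=\mathbb Ef_i^2\cdot\mathbb Ep_i\le\rho\,\mathbb Ef_i^2$, and $\mathcal D\le\rho\Gamma$. □

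## 4. Discussion

Let $k=n^{\Omega(1)}$ and $\ell=k^c\le n/20$ for a constant $c>1$. Consider $(t,\ell)$-non-repetitive strings with $3\log_2n\le t\le n^{o(1)}$. Up to factors $n^\eta$, Theorems 2.6 and 3.1, together with the upper bound of [11], give the following numbers of probes.

| Sketches | $c\ge3/2$ | $1<c<3/2$ |
|---|---|---|
| Any size | $n/k^{c-1/2}$ | $n/k^{c-1/2}$ |
| Constant size, one pass | $n/k^{c-1/2}$ | $n/k^{2c-2}$ |
| Constant size | $n/k^{c-1/2}$ | between $n/k^{\min\{4c/3-1,\,3c-3\}}$ and $n/k^{2c-2}$ |

On these strings, then, shrinking the sketch to constant size costs essentially no extra probes if and only if $c\ge3/2$. We have not determined the last entry of the table. The one-pass bound uses the independence of $f_i$ and $p_i$, which can fail when the players visit common positions in different orders.

The lower bounds apply to arbitrary strings as well, but there we match them only for $\ell=\Omega(n)$ and $k\le\sqrt n$. A natural route to smaller $\ell$ is to make the error in Lemma 2.2 proportional to the shift. Lemma 2.7 achieves this for distinct symbols, and we do not know whether it is possible for arbitrary labelings.
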